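# Elastic traffic networks under the Anh–Khanh monotonicity condition of order two: the optimal Hölder exponent and the size of equilibrium sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider capacitated traffic networks whose path costs lie between two positive constants, are δ-Hölder in the flow (0 ≤ δ ≤ 1, possibly multivalued if δ = 0) and satisfy the relaxed strong monotonicity condition of Anh and Khanh with order two. The optimal Hölder exponent of the equilibrium flow with respect to the demand is shown to be max{1/2, δ}. For elastic demands that are ℓ-Lipschitz in the flow, we find the exact uniqueness threshold when δ = 1. When δ < 1 no such threshold exists. With three paths, an affine demand and arbitrarily small ℓ, the equilibrium set can have s-dimensional Hausdorff measure at least cℓ at every parameter, where s = min{1, 1/δ − 1}. Both the dimension and the order in ℓ are optimal: in any network whose demands depend nondegenerately on the parameter, the integral of this measure over the parameters is O(ℓ) as ℓ → 0.

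**Keywords** Traffic network problems · Quasivariational inequalities · Strong pseudomonotonicity · Hölder continuity · Solution uniqueness · Hausdorff measure

## 1 Introduction

Traffic equilibria with fixed travel demands solve a variational inequality (Smith 1979). Elastic demands, which depend on the equilibrium flow itself, lead to a quasivariational inequality (De Luca 1995). For a strongly monotone Lipschitz operator, the solution of a variational inequality is 1/2-Hölder under Lipschitz perturbations of a convex constraint set (Yen 1995a). It is Lipschitz for the polyhedral constraints of traffic problems (Yen 1995b). Uniqueness theorems for quasivariational inequalities usually need a Lipschitz operator and a slowly moving constraint set. See Nesterov and Scrimali (2011) for the strongly monotone case and Nguyen and Qin (2020) for the strongly pseudomonotone case.

Hölder estimates for elastic networks were given by Ait Mansour and Scrimali (2008). Anh and Khanh (2008) extended them through a theorem on quasiequilibrium problems in metric spaces. Their Corollary 3.6 needs no continuity of the cost in the flow, and it replaces strong monotonicity by a weaker condition of order β. It gives uniqueness and, for demands that are Lipschitz in the parameter, the exponent 1/β. However, the demand must be β-Hölder in the flow, with a small constant. For the classical order β = 2, such a demand is constant on convex sets of flows.

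We determine how far this result can be improved for β = 2 and positive costs. Two questions arise: how much regularity of the cost raises the exponent above 1/2, and what remains of uniqueness when the demand is only Lipschitz in the flow? Under assumptions (A1)–(A4) below, the answers are as follows.

| Hölder exponent of the cost | Optimal exponent in the demand | Elastic equilibria in the worst case |
|---|---|---|
| 0 ≤ δ ≤ 1/2 | 1/2 | a set of dimension 1 |
| 1/2 < δ < 1 | δ | a set of dimension 1/δ − 1 |
| δ = 1 | 1 | at most one, below an exact threshold |

The dimensions are upper bounds for almost every parameter, whatever the size of the network. Our examples attain them at every parameter, with arbitrarily weak elasticity. Other orders β are not treated.

The rest of this section fixes the setting. Section 2 contains the upper bounds, and Sect. 3 the networks that attain them.

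We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $r_+=\max\{r,0\}$. The Hausdorff measure $\mathcal H^s$ is defined through the sums $\sum_k(\operatorname{diam}V_k)^s$, and $\int^*$ is the upper Lebesgue integral. For vectors, $v\preceq w$ means that each $v_i$ lies between $0$ and $w_i$, endpoints included.

A network has $m$ paths and $n$ origin/destination (O/D) pairs. The nonempty sets $P_1,\dots,P_n$ of paths joining these pairs partition $\{1,\dots,m\}$. Given capacities $0\le a_i\le b_i$, put

$$A=\prod_{i=1}^m[a_i,b_i],\qquad (\phi f)_j=\sum_{i\in P_j}f_i,\qquad K(d)=\{f\in A:\phi f=d\}.$$

Let $T:A\to2^{\mathbb R^m}$ be a cost with nonempty values, let $\Lambda\subseteq\mathbb R^n$, and let $g:A\times\Lambda\to\mathbb R^n$ be a demand. For $\lambda\in\Lambda$ we consider the problem

(TNP) Find $f\in K(g(f,\lambda))$ and $t\in T(f)$ such that $\langle t,y-f\rangle\ge0$ for all $y\in K(g(f,\lambda))$.

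Let $S(\lambda)$ be the set of flows $f$ solving (TNP). Let $Z$ be the set of all equilibria for fixed demands. Thus $f\in Z$ if $f\in A$ and some $t\in T(f)$ satisfies $\langle t,y-f\rangle\ge 0$ for all $y\in K(\phi f)$. Then

$$S(\lambda)=\{f\in Z:\phi f=g(f,\lambda)\}.$$

The following assumptions are understood for all $f,f'\in A$, $t\in T(f)$, $t'\in T(f')$ and $\lambda,\lambda'\in\Lambda$. The constants $M_0,M,L,h,\kappa$ are positive, $\ell\ge0$ and $0\le\delta\le1$.

(A1) $M_0\le t_i\le M$ for all $i$, and $\|t-t'\|\le L\|f-f'\|^\delta$, where $0^0=1$.

(A2) $h\|f-f'\|^2\le\langle t,f-f'\rangle_++\langle t',f'-f\rangle_+$.

(A3) $\|g(f,\lambda)-g(f',\lambda)\|\le\ell\|f-f'\|$.

(A4) $\|g(f,\lambda)-g(f,\lambda')\|\ge\kappa\|\lambda-\lambda'\|$.

Enlarging $L$ if necessary, we assume $L\ge h$. Throughout the paper,

$$\gamma=\max\{1/2,\delta\},\qquad s=1/\gamma-1.$$

*Remark 1.1* (i) For $\delta=0$, (A1) only bounds the cost, which may be multivalued and discontinuous. For $\delta>0$ the cost is single-valued.

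(ii) Assumption (A2) is condition $(\mathrm A_{\mathrm r_1})$ of Anh and Khanh (2008) with $\beta=2$, imposed here on all of $A$. It follows from strong monotonicity and implies strong pseudomonotonicity.

(iii) The nondegeneracy assumption (A4) holds when $\lambda$ is a base demand, that is, $g(f,\lambda)=g_0(f)+\lambda$.

We need the usual O/D costs of an equilibrium.

**Proposition 1.1** *Assume* (A1). *For each $f\in Z$ there are $t\in T(f)$ and $\pi\in[M_0,M]^n$ such that*

$$\langle t,y-f\rangle\ge\langle\pi,\phi y-\phi f\rangle\qquad\text{for all }y\in A.\tag{1}$$

*Proof* Take $t$ from the definition of $Z$. If $i,k\in P_j$, $f_i>a_i$ and $f_k<b_k$, then $t_i\le t_k$, because some flow can be moved from path $i$ to path $k$. Let $\pi_j$ be the maximum of $M_0$ and the numbers $t_i$ with $i\in P_j$, $f_i>a_i$. Then $(t_i-\pi_j)(y_i-f_i)\ge0$ for all $i\in P_j$ and $y\in A$. Summing gives (1). □

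## 2 The main result

In this section $C$ denotes positive constants depending only on the network, $A$, $M_0$, $M$, $L$, $h$, $\delta$ and $\kappa$. They do not depend on $\ell$.

**Theorem 2.1** *Assume* (A1)–(A3).

(i) *For all $f,f'\in Z$ we have $\|f-f'\|\le C\|\phi f-\phi f'\|^\gamma$.*

(ii) *If $\delta=1$, then* (i) *holds with $C=L/h$. If moreover $\ell L<h$, then $S(\lambda)$ has at most one point, and it has exactly one when $g(A,\lambda)\subseteq\phi(A)$.*

(iii) *If $\delta<1$, then $\operatorname{diam}S(\lambda)\le C\ell^{1/s}$ for all $\lambda$. If* (A4) *also holds, then*

$$\int_\Lambda^*\mathcal H^s(S(\lambda))\,d\lambda\le C\ell(1+\ell)^{n-1}.$$

*In that case $S(\lambda)$ has Hausdorff dimension at most $s\le1$ for almost every $\lambda$.*

*Proof* For each $f\in Z$ write $d=\phi f$ and fix $t,\pi$ as in Proposition 1.1. Primes mark the objects belonging to $f'\in Z$, and $D=d'-d$.

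*Step 1* We prove two inequalities for $f,f'\in Z$. First, (A2) and (1) give

$$h\|f-f'\|^2\le\langle\pi,-D\rangle_++\langle\pi',D\rangle_+.\tag{2}$$

Second, we claim that if $\delta>0$, $e\preceq D$ and $\rho=\|D-e\|$, then

$$\|f-f'\|\le\rho+\frac Lh\rho^\delta+\Big(\frac{\langle\pi,-e\rangle_++\langle\pi',e\rangle_+}{h}\Big)^{1/2}.\tag{3}$$

We construct $w\preceq f'-f$ with $\phi w=D-e$. If $D_j-e_j>0$, then

$$D_j-e_j\le D_j\le\sum_{i\in P_j}(f'_i-f_i)_+,$$

so we can take $w_i=\theta_j(f'_i-f_i)_+$ on $P_j$ with a suitable $\theta_j\in[0,1]$. If $D_j-e_j<0$, we use the negative coordinates of $f'-f$ in the same way. If $D_j=e_j$, we take $w_i=0$ on $P_j$. The coordinates of $w$ have one sign on each $P_j$, so $\|w\|\le\|\phi w\|=\rho$.

Put $v=f'-f-w$. Then $\phi v=e$ and $v\preceq f'-f$, so $f+v$ and $f'-v$ both belong to $A$. By (1),

$$\langle t,v\rangle\ge\langle\pi,e\rangle,\qquad\langle t',v\rangle\le\langle\pi',e\rangle.\tag{4}$$

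Since $f+v=f'-w$, we have $\|T(f+v)-t'\|\le L\rho^\delta$. Applying (A2) to $f$ and $f+v$ gives

$$h\|v\|^2\le\langle\pi,-e\rangle_++\langle\pi',e\rangle_++L\rho^\delta\|v\|.$$

Solving this quadratic inequality and using $\|f-f'\|\le\rho+\|v\|$, we obtain (3).

For $\delta\le1/2$, assertion (i) follows from (2). For $\delta>1/2$ it follows from (3) with $e=0$, since $\phi(A)$ is bounded.

*Step 2* We prove (ii). As $T$ is continuous, every nonempty $K(d)$ contains a point of $Z$ (Hartman and Stampacchia 1966). By (i), this point is unique and Lipschitz in $d$. Given $f,f'\in Z$, let $f(\tau)\in Z$ have demand $d+\tau D$, for $0\le\tau\le1$. It suffices to prove $\|\dot f\|\le(L/h)\|D\|$ at every $\tau\in(0,1)$ where the derivative $\dot f$ exists.

Let $I=\{i:a_i<f_i(\tau)<b_i\}$. For $i\notin I$ the function $f_i$ has an extremum at $\tau$, so $\dot f_i=0$. Let $v$ be the orthogonal projection of $\dot f$ onto

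$$\{z\in\mathbb R^m:\phi z=0,\ z_i=0\text{ for }i\notin I\},$$

and let $w=\dot f-v$. Then $w$ vanishes outside $I$, is constant on each $P_j\cap I$, and satisfies $\phi w=D$. Hence $\|w\|\le\|D\|$. If $v=0$, the required bound follows from $L\ge h$.

Suppose $v\ne0$. For $\tau'$ near $\tau$, both $v$ and $-v$ are feasible directions at $f(\tau')$, so $\langle T(f(\tau')),v\rangle=0$. Fix $\theta\in\mathbb R$. For small $\varepsilon>0$, (A2) applied to $f(\tau)$ and $f(\tau)+\varepsilon v$ yields

$$h\varepsilon\|v\|^2\le\big\langle T(f(\tau)+\varepsilon v)-T(f(\tau+\theta\varepsilon)),v\big\rangle\le L\|v\|\big(\varepsilon\|v-\theta\dot f\|+o(\varepsilon)\big).$$

For $\theta=\|v\|^2/\|\dot f\|^2$ we have $\|v-\theta\dot f\|=\|v\|\|w\|/\|\dot f\|$. Therefore $h\|\dot f\|\le L\|w\|\le L\|D\|$.

Two points of $S(\lambda)$ thus satisfy $\|f-f'\|\le(\ell L/h)\|f-f'\|$, which gives uniqueness when $\ell L<h$. If also $g(A,\lambda)\subseteq\phi(A)$, the map sending $f$ to the point of $Z\cap K(g(f,\lambda))$ is a contraction of $A$. Its fixed point lies in $S(\lambda)$.

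*Step 3* Let $0<\varepsilon\le1$ and $\sigma=\varepsilon^{1/\gamma}$, so that $\varepsilon^2\le\sigma\le\varepsilon$. We cover $Z$ by at most $C\varepsilon^{1-n}/\sigma$ sets of diameter at most $C\varepsilon$.

Put $R=1+\sum_ib_i$. For $f\in Z$ define

$$q=r\pi,\qquad r=\frac{R-\sum_jd_j}{\sum_j\pi_j}\in\Big[\frac1{nM},\frac R{nM_0}\Big].$$

The coordinates of $q$ lie between two positive constants. The point $d+q$ belongs to the $(n-1)$-dimensional simplex $\{z\ge0:\sum_jz_j=R\}$. Choose an $\varepsilon$-net of this simplex with at most $C\varepsilon^{1-n}$ points. For a net point $c$ and an integer $k\ge0$, let

$$Z_{c,k}=\{f\in Z:\ \|d+q-c\|\le\varepsilon,\ \ k\sigma\le\|d-c\|^2<(k+1)\sigma\}.$$

These sets cover $Z$, and at most $C\varepsilon^{1-n}/\sigma$ of them are nonempty.

Let $f,f'\in Z_{c,k}$. The identity

$$2\langle c-d,-D\rangle=\|c-d'\|^2-\|c-d\|^2-\|D\|^2$$

and its counterpart for $d'$ show that

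$$\Big|\langle q,-D\rangle+\tfrac12\|D\|^2\Big|\le\tfrac\sigma2+\varepsilon\|D\|,\qquad\Big|\langle q',D\rangle+\tfrac12\|D\|^2\Big|\le\tfrac\sigma2+\varepsilon\|D\|.$$

By (2), at least one of $\langle q,-D\rangle$ and $\langle q',D\rangle$ is nonnegative. Hence $\|D\|^2\le\sigma+2\varepsilon\|D\|$, and so $\|D\|\le3\sqrt\sigma$. Substituting this back gives

$$|\langle q,D\rangle|\le8\sigma,\qquad|\langle q',D\rangle|\le8\sigma.\tag{5}$$

If $\delta\le1/2$, then $\sigma=\varepsilon^2$, and (2) and (5) give $\|f-f'\|\le C\varepsilon$.

Let $\delta>1/2$. We choose $e\preceq D$ with $\langle q',e\rangle=0$ as follows. If $\langle q',D\rangle\ge0$, multiply the positive coordinates of $D$ by a suitable common factor in $[0,1]$. Otherwise do the same with the negative coordinates. The coordinates of $D-e$ have one sign, so $\rho=\|D-e\|$ satisfies

$$\rho\min_jq'_j\le|\langle q',D-e\rangle|=|\langle q',D\rangle|\le8\sigma.$$

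Thus $\rho\le C\sigma$. Since $d+q$ and $d'+q'$ are both within $\varepsilon$ of $c$,

$$\|q-q'-e\|\le2\varepsilon+\rho\le C\varepsilon.$$

Consequently,

$$\langle q,-e\rangle=-\langle q-q',e\rangle\le-\|e\|^2+C\varepsilon\|e\|\le C\varepsilon^2.$$

Hence $\langle\pi,-e\rangle_+\le C\varepsilon^2$ and $\langle\pi',e\rangle=0$. As $\sigma^\delta=\varepsilon$, inequality (3) gives $\|f-f'\|\le C\varepsilon$ in this case too.

*Step 4* We prove (iii), where $s>0$. For $f,f'\in S(\lambda)$, (i) and (A3) give $\|f-f'\|\le C(\ell\|f-f'\|)^\gamma$. This is the diameter bound, because $\gamma/(1-\gamma)=1/s$.

Now assume (A4). Let $Y$ be one of the nonempty sets $Z_{c,k}$ and fix $f\in Y$. Suppose that $S(\lambda)$ contains some $f'\in Y$. Then

$$\|g(f,\lambda)-d'\|=\|g(f,\lambda)-g(f',\lambda)\|\le C\ell\varepsilon,\qquad\|d'-d\|\le C\varepsilon.$$

By (5), the point $g(f,\lambda)$ therefore lies in

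$$\{z\in\mathbb R^n:\ \|z-d\|\le C(1+\ell)\varepsilon,\ \ |\langle q,z-d\rangle|\le C(\sigma+\ell\varepsilon)\}.$$

By (A4), $g(f,\cdot)$ has a $\kappa^{-1}$-Lipschitz inverse on its range. Hence $\{\lambda:S(\lambda)\cap Y\ne\emptyset\}$ is contained in a Borel set $B_Y$ of measure at most

$$C(1+\ell)^{n-1}\varepsilon^{n-1}(\sigma+\ell\varepsilon).$$

Let $\chi_\varepsilon$ be the sum of the indicator functions of the sets $B_Y$. The count in Step 3 and the equality $\sigma=\varepsilon^{1+s}$ give

$$\int\varepsilon^s\chi_\varepsilon(\lambda)\,d\lambda\le C(1+\ell)^{n-1}(\varepsilon^s+\ell).$$

The set $S(\lambda)$ is covered by at most $\chi_\varepsilon(\lambda)$ sets of diameter at most $C\varepsilon$. Along a fixed sequence $\varepsilon\to0$ we thus have $\mathcal H^s(S(\lambda))\le C\liminf\varepsilon^s\chi_\varepsilon(\lambda)$. Fatou's lemma completes the proof. □

*Remark 2.1* The sign-compatible splitting in Step 1 is familiar from proximity theorems in linear and integer programming (Cook et al. 1986). The variable $d+q$ in Step 3 is a normalized form of the parametrization of Minty (1962). Step 4 adapts the proof of Eilenberg's inequality (Mattila 1995, Theorem 7.7), and the thinness expressed by (5) supplies the factor $\ell$. The condition $\ell L<h$ has the same form as that of Nesterov and Scrimali (2011). Part (ii) shows that for traffic networks (A2) can replace strong monotonicity with no loss in the constant.

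*Remark 2.2* Suppose that $T$ is strongly monotone with modulus $h$ and $0<\delta<1$. Then (4) with $e=0$ gives

$$h\|f-f'\|^2\le\langle t'-t,w\rangle\le L\|f-f'\|^\delta\|D\|.$$

So (i) holds with the exponent $1/(2-\delta)$, which exceeds $\gamma$. Theorem 3.1 will show that this gain is lost under (A2) alone.

For Lipschitz costs we obtain the following counterpart of Corollary 3.6 of Anh and Khanh (2008). It admits elastic demands and is linear in the perturbations of both the cost and the demand.

**Corollary 2.2** *Assume* (A1)–(A3) *with $\delta=1$ and $\ell L<h$, and let $f\in S(\lambda)$. Let $(f',t')$ solve* (TNP) *on the same network for any other cost, demand $g'$ and parameter $\lambda'$. Then*

$$(h-\ell L)\|f-f'\|\le L\|g(f',\lambda)-g'(f',\lambda')\|+\|T(f')-t'\|.$$

*Proof* Let $f''$ be the point of $Z\cap K(\phi f')$. Then $\langle T(f''),f''-f'\rangle\le0$ and $\langle t',f'-f''\rangle\le0$, so (A2) gives $h\|f'-f''\|\le\|T(f')-t'\|$. By Theorem 2.1(ii),

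$$h\|f-f''\|\le L\ell\|f-f'\|+L\|g(f',\lambda)-g'(f',\lambda')\|.$$

Adding these inequalities proves the claim. □

## 3 Optimality of the main result

We begin with Lipschitz costs.

*Example 3.1* Let $0<h\le L$ and $k=\sqrt{L^2-h^2}$. Take $P_1=\{1,2\}$, $P_2=\{3\}$ and $A=[1,3]^3$, and write $z=f-(2,2,2)$. In the orthonormal coordinates

$$x=(z_1-z_2)/\sqrt2,\qquad y=z_3,\qquad u=(z_1+z_2)/\sqrt2,$$

define $B(x,y,u)=(hx-ky,\ kx+hy,\ hu)$ and the unit vector $\bar z=(k,h,0)/L$.

The cost $T_i(f)=2L+(Bz)_i$ is positive, $L$-Lipschitz and strongly monotone with modulus $h$. On the segment $z=\tau\bar z$, $|\tau|\le1$, we have $T_1=T_2$ and $\phi f=(4,\,2+\tau h/L)$. So this segment lies in $Z$, and the constant $L/h$ is attained. For

$$g(f,\lambda)=\big(4,\ 2+(h/L)\langle\bar z,z\rangle\big)+\lambda$$

we have $\ell L=h$, and $S(0)$ contains the whole segment. Thus the threshold in Theorem 2.1(ii) is exact.

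For less regular costs, uniqueness can fail at all parameters, however small $\ell$ is.

**Theorem 3.1** *For every $n\ge1$ there are a network with $n$ O/D pairs and $n+2$ paths, a box $A$, a cube $\Lambda\subseteq\mathbb R^n$ and positive constants $M_0,M,L,h,c_0$ with the following property. For every $\delta\in[0,1)$ and $\ell\in(0,1]$ there are a continuous single-valued cost $T$ and an affine demand $g:A\times\Lambda\to\phi(A)$ that satisfy* (A1)–(A4) *with $\kappa=1$ and for which:*

(i) *each $d\in\Lambda$ is the demand of exactly one $f(d)\in Z$, and at every interior point $d$ of $\Lambda$,*

$$\limsup_{d'\to d}\frac{\|f(d')-f(d)\|}{\|d'-d\|^\gamma}>0;$$

(ii) *for every $\lambda\in\Lambda$,*

$$\mathcal H^s(S(\lambda))\ge c_0\ell,\qquad\operatorname{diam}S(\lambda)\ge(c_0\ell)^{1/s}.$$

We first show that any small $\gamma$-Hölder curve can be prescribed as the response of the flow to the demand. We then choose a curve that produces many elastic equilibria.

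### 3.1 Costs with prescribed equilibria

Let $m=n+2$, $P_1=\{1,2,3\}$, $P_j=\{j+2\}$ for $j\ge2$, and $A=[1,9/8]^m$. Let $U$ be a $2\times3$ matrix whose rows form an orthonormal basis of $(1,1,1)^\perp$. For $f\in A$ put

$$x(f)=U(f_1,f_2,f_3)^{\mathsf T},\qquad y(f)=(f_4,\dots,f_m),\qquad u(f)=f_1+f_2+f_3+\tfrac12\|y(f)\|^2.$$

For $n=1$ the terms containing $y$ are absent. Note that $\|x(f)\|\le\sqrt3/16<1/8$.

**Lemma 3.2** *There is an absolute constant $\varepsilon_0\in(0,1/32]$ with the following property. Let $1/2\le\gamma\le1$, and let $\xi:\mathbb R\to\mathbb R^2$ satisfy*

$$\|\xi(\tau)\|\le\varepsilon_0,\qquad\|\xi(\tau)-\xi(\tau')\|\le\varepsilon_0|\tau-\tau'|^\gamma\qquad\text{for all }\tau,\tau'.\tag{6}$$

*Then there is a cost $T:A\to[1/2,3/2]^m$ that satisfies* (A2), *satisfies* (A1) *for every exponent in $[0,\gamma]$, and has $f\in Z$ whenever $f\in A$ and $x(f)=\xi(u(f))$. The constants $L$ and $h$ depend only on $n$.*

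*Proof* *Step 1* We smooth $\xi$ at a variable scale, in the spirit of Whitney (1934). In this step $C$ denotes absolute constants. By (6),

$$\|\xi(\tau)-\xi(\tau')\|\le2\varepsilon_0|\tau-\tau'|^{1/2}.$$

Fix a smooth $\eta_0\ge0$ with support in $[-1,1]$ and integral $1$. Put $\eta_{k+1}(z)=-(z\eta_k(z))'$ and

$$\xi^k_\rho(\tau)=\int\xi(\tau-\rho z)\eta_k(z)\,dz,\qquad\rho>0,\quad k=0,1,2.$$

Differentiating the kernels shows that

$$\rho\,\partial_\rho\xi_\rho^k=\xi_\rho^{k+1}\quad(k=0,1),\qquad\rho\,\partial_\tau\xi^0_\rho(\tau)=\int\xi(\tau-\rho z)\eta_0'(z)\,dz.$$

Since $\eta_1$, $\eta_2$ and $\eta_0'$ have integral zero,

$$\|\xi_\rho^1\|+\|\xi^2_\rho\|+\rho\|\partial_\tau\xi^0_\rho\|\le C\varepsilon_0\rho^{1/2}.\tag{7}$$

For $p\in\mathbb R^2\setminus\{0\}$ put $\rho=\|p\|^2$, $\hat p=p/\|p\|$ and

$$W(\tau,p)=\langle p,\xi^0_\rho(\tau)\rangle.$$

Put also $W(\tau,0)=0$. The gradient of $W$ with respect to $p$ is

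$$\nabla W(\tau,p)=\xi^0_\rho(\tau)+2\langle\hat p,\xi^1_\rho(\tau)\rangle\hat p\quad(p\ne0),\qquad\nabla W(\tau,0)=\xi(\tau).\tag{8}$$

By (7) it is continuous at $p=0$. For $p\ne0$, (7) and (8) give

$$|\partial_\tau W|\le C\varepsilon_0,\qquad\|\nabla^2W\|\le C\,\frac{\|\xi^1_\rho\|+\|\xi_\rho^2\|}{\|p\|}\le C\varepsilon_0.$$

By (6) and (8), $\nabla W(\cdot,p)$ is $\gamma$-Hölder with constant $C\varepsilon_0$. We fix $\varepsilon_0\le1/32$ so small that, for all arguments,

$$|W(\tau,p)-W(\tau',p)|\le\tfrac12|\tau-\tau'|,\tag{9}$$

$$\|\nabla W(\tau,p)-\nabla W(\tau',p')\|\le\tfrac12\|p-p'\|+\tfrac12|\tau-\tau'|^\gamma.\tag{10}$$

*Step 2* We build an increasing family of concave functions. Put

$$H(\tau,p)=\tau+\tfrac12\|p\|^2+W(\tau,p),\qquad G(\tau,x)=\min_{p\in\mathbb R^2}\{H(\tau,p)-\langle p,x\rangle\}.$$

By (10), $H(\tau,\cdot)$ is strongly convex and has a $3/2$-Lipschitz gradient. The minimizer $p_*(\tau,x)$ is the unique solution of $p+\nabla W(\tau,p)=x$. From (8) and (10),

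$$p_*(\tau,\xi(\tau))=0,\qquad G(\tau,\xi(\tau))=\tau,\tag{11}$$

$$\|p_*(\tau,x)-p_*(\tau',x')\|\le2\|x-x'\|+|\tau-\tau'|^\gamma.\tag{12}$$

By (9), for $\tau\ge\tau'$,

$$\tfrac12(\tau-\tau')\le G(\tau,x)-G(\tau',x)\le\tfrac32(\tau-\tau').\tag{13}$$

Let $p=p_*(\tau,x)$. For every $p'$,

$$H(\tau,p')\le H(\tau,p)+\langle x,p'-p\rangle+\tfrac34\|p'-p\|^2.$$

Testing the minimum that defines $G(\tau,x')$ with $p'=p+\frac23(x'-x)$ therefore gives

$$G(\tau,x')\le G(\tau,x)+\langle p,x-x'\rangle-\tfrac13\|x-x'\|^2.\tag{14}$$

*Step 3* We define the cost. From now on $C$ may depend on $n$. By (13), for each $f\in A$ there is a unique $\tau=\tau(f)$ with $G(\tau,x(f))=u(f)$. Put $p(f)=p_*(\tau(f),x(f))$ and

$$T_i(f)=1+(U^{\mathsf T}p(f))_i\quad(i\le3),\qquad T_i(f)=f_i\quad(i>3).$$

By (11) and (12), $\|p(f)\|\le2\|x(f)-\xi(\tau(f))\|\le1/2$. So all costs lie in $[1/2,3/2]$.

If $x(f)=\xi(u(f))$, then (11) gives $\tau(f)=u(f)$ and $p(f)=0$. The three paths of the first pair then have equal costs, and every other pair has a single path. Hence $f\in Z$.

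It remains to check (A1) and (A2). Take $f,f'\in A$, labelled so that $\tau\ge\tau'$, and put $E=\langle T(f),f-f'\rangle$. With $d_1=f_1+f_2+f_3$,

$$\begin{aligned}E&=\langle p,x-x'\rangle+(d_1-d_1')+\langle y,y-y'\rangle\\&=\langle p,x-x'\rangle+(u-u')+\tfrac12\|y-y'\|^2.\end{aligned}\tag{15}$$

By (13) and (14),

$$u'=G(\tau',x')\le u+\langle p,x-x'\rangle-\tfrac13\|x-x'\|^2-\tfrac12(\tau-\tau').$$

Therefore

$$E\ge\tfrac13\|x-x'\|^2+\tfrac12\|y-y'\|^2+\tfrac12(\tau-\tau').\tag{16}$$

Since $E$, $p$ and $y$ are bounded, (16) and the first line of (15) give

$$|d_1-d_1'|\le E+C\sqrt E\le C\sqrt E.$$

Hence

$$\|f-f'\|^2=\|x-x'\|^2+\|y-y'\|^2+\tfrac13|d_1-d_1'|^2\le CE,$$

which proves (A2). Also $0\le\tau-\tau'\le2E\le C\|f-f'\|$ by (16). Now (12) gives $\|T(f)-T(f')\|\le C\|f-f'\|^\gamma$. As $A$ is bounded, the same holds with every exponent in $[0,\gamma]$. □

### 3.2 A curve with large vertical sections

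The next construction uses the subdivision of Peano (1890) at only a proportion $s$ of the scales.

**Lemma 3.3** *Let $1/2\le\gamma<1$ and $s=1/\gamma-1$. There is a curve $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R\to\mathbb R^2$ with the following properties, where $C_1\ge1$ is an absolute constant.*

(a) *The map $\omega(\tau)=(\tau-\Gamma_1(\tau),\Gamma_2(\tau))$ is bounded by $C_1$ and is $\gamma$-Hölder with constant $C_1$.*

(b) *For every $\tau$, $\limsup_{\tau'\to\tau}|\Gamma_2(\tau')-\Gamma_2(\tau)|/|\tau'-\tau|^\gamma\ge1/6$.*

(c) *For every $z\in\mathbb R$, each countable cover $(V_i)$ of $\{\Gamma_2(\tau):\Gamma_1(\tau)=z\}$ satisfies $\sum_i(\operatorname{diam}V_i)^s\ge1/18$.*

*Proof* We construct polygonal paths parametrized by $[0,1]$. The path of stage $k$ consists of $\nu_k=3^{k+\lfloor ks\rfloor}$ diagonals of distinct closed triadic squares of side $3^{-k}$. Each diagonal is traversed in time $1/\nu_k$.

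Stage $0$ is the diagonal from $(0,0)$ to $(1,1)$. If $\lfloor ks\rfloor=\lfloor(k-1)s\rfloor$, stage $k$ is obtained by cutting each diagonal into three equal parts. Otherwise each diagonal is replaced, within its square and with the same initial and final points, by a similar copy of the polygon

$$(0,0),(1,1),(0,2),(1,3),(2,2),(1,1),(2,0),(3,1),(2,2),(3,3).$$

This polygon uses one diagonal of each of the nine unit squares of $[0,3]^2$.

During the time interval of a square, all later paths stay in that square and keep the same endpoints. So the paths converge uniformly to a curve $\Gamma:[0,1]\to[0,1]^2$ from $(0,0)$ to $(1,1)$. Extend it continuously to $\mathbb R$ by

$$\Gamma(\tau+1)=(\Gamma_1(\tau)+1,\ 1-\Gamma_2(\tau)).$$

Note that $3^{k/\gamma-1}\le\nu_k\le3^{k/\gamma}$.

(a) Let $\tau,\tau'\in[0,1]$ with $1/\nu_{k+1}<|\tau-\tau'|\le1/\nu_k$. These times lie in equal or adjacent intervals of stage $k$, so

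$$\|\Gamma(\tau)-\Gamma(\tau')\|\le2\sqrt2\cdot3^{-k}\le6\sqrt2\,|\tau-\tau'|^\gamma.$$

The same estimate holds on $[1,2]$, and $\omega$ has period $2$. This gives (a).

(b) We may assume $\tau\in[0,1]$. The values of $\Gamma_2$ at the ends of a stage-$k$ interval containing $\tau$ differ by $3^{-k}$. One of these ends, $\tau_k$, therefore satisfies $|\Gamma_2(\tau_k)-\Gamma_2(\tau)|\ge3^{-k}/2$. On the other hand, $|\tau_k-\tau|^\gamma\le3^{1-k}$.

(c) We may assume $z\in[0,1]$. Choose nested closed triadic intervals $J_k\ni z$ of length $3^{-k}$, with $J_0=[0,1]$. There are $3^{\lfloor ks\rfloor}$ squares of stage $k$ with horizontal projection $J_k$. Each contains the same number, one or three, of squares of stage $k+1$ with horizontal projection $J_{k+1}$.

Select a nested sequence of these squares, choosing uniformly at random at each stage. It shrinks to a random point $(z,Y)$. This point lies in the compact set $\Gamma([0,1])$, because every selected square meets that set.

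If $V\subseteq\mathbb R$ and $3^{-k-1}\le\operatorname{diam}V<3^{-k}$, then $\overline V$ meets at most two closed triadic intervals of length $3^{-k}$. Hence

$$\operatorname{Prob}(Y\in\overline V)\le2\cdot3^{-\lfloor ks\rfloor}\le18(\operatorname{diam}V)^s.$$

The resulting bound is trivial if $\operatorname{diam}V\ge1$, and it follows by a limit if $\operatorname{diam}V=0$. Summing over a cover proves (c). □

### 3.3 The extremal networks

*Proof of Theorem 3.1* We use the network of Subsect. 3.1. Let $d^0=\frac{17}{16}(3,1,\dots,1)$ be the center of the box $\phi(A)$, and put

$$\Lambda=d^0+[-\tfrac1{32},\tfrac1{32}]^n,\qquad g(f,\lambda)=\lambda+(\ell x_1(f),0,\dots,0).$$

This affine demand satisfies (A3) and (A4) with $\kappa=1$. Its values lie in $\phi(A)$, since $\frac1{32}+\frac18<\frac3{16}$.

With $\omega$ from Lemma 3.3, define $N\ge1$ and $\xi$ by

$$N^{1-\gamma}=\frac{C_1}{\varepsilon_0\ell},\qquad\xi(\tau)=\frac{\omega(N\tau)}{N\ell}.$$

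Then (6) holds. Let $T$ be the cost given by Lemma 3.2. Since $\delta\le\gamma$, it satisfies (A1) and (A2) with constants depending only on $n$.

For $d\in d^0+[-\frac1{16},\frac1{16}]^n$ put $u_d=d_1+\frac12\sum_{j\ge2}d_j^2$ and

$$f_i(d)=\frac{d_1}3+(U^{\mathsf T}\xi(u_d))_i\quad(i\le3),\qquad f_{j+2}(d)=d_j\quad(j\ge2).$$

We have $f(d)\in A$, because $\frac1{48}+\frac1{32}<\frac1{16}$. Moreover,

$$\phi f(d)=d,\qquad u(f(d))=u_d,\qquad x(f(d))=\xi(u_d).$$

So $f(d)\in Z$ by Lemma 3.2. By Theorem 2.1(i) it is the only point of $Z$ with demand $d$. Since

$$x_2(f(d))=\frac{\Gamma_2(Nu_d)}{N\ell},\tag{17}$$

assertion (i) follows from Lemma 3.3(b) by varying $d_1$ alone.

To prove (ii), fix $\lambda\in\Lambda$ and put $\mu=\frac12\sum_{j\ge2}\lambda_j^2$. Let $\tau$ be any number with $\Gamma_1(N\tau)=N(\lambda_1+\mu)$. By the definitions of $\omega$ and $\xi$, this means

$$\tau-\ell\xi_1(\tau)=\lambda_1+\mu.$$

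Put $d=\lambda+(\ell\xi_1(\tau),0,\dots,0)$. Then $d\in d^0+[-\frac1{16},\frac1{16}]^n$ and $u_d=\tau$. Hence $g(f(d),\lambda)=d=\phi f(d)$, that is, $f(d)\in S(\lambda)$.

By (17), the image of $S(\lambda)$ under the $1$-Lipschitz map $x_2$ contains

$$(N\ell)^{-1}\{\Gamma_2(\tau):\Gamma_1(\tau)=N(\lambda_1+\mu)\}.$$

By Lemma 3.3(c), every countable cover $(V_i)$ of $S(\lambda)$ therefore satisfies

$$\sum_i(\operatorname{diam}V_i)^s\ge\frac{(N\ell)^{-s}}{18}=\frac1{18}\Big(\frac{\varepsilon_0}{C_1}\Big)^{1/\gamma}\ell\ge c_0\ell,\qquad c_0=\frac{\varepsilon_0^2}{18C_1^2}.$$

This bounds $\mathcal H^s(S(\lambda))$ from below. The cover consisting of $S(\lambda)$ alone gives the bound on the diameter. □

*Remark 3.1* Take $n=1$ and $\delta=1/2$. With the inelastic demand $g(f,\lambda)=\lambda$, the three-path network above falls under Corollary 3.6 of Anh and Khanh (2008) with $\beta=2$. By Theorem 3.1(i), their exponent $1/2$ cannot be raised at any interior parameter, even though the cost is single-valued and $1/2$-Hölder. By Theorem 3.1(ii), their condition $\alpha_1=\beta$ on the demand cannot be replaced by Lipschitz continuity with a small constant, since every equilibrium set may then have positive length. By Theorem 2.1(iii), under (A1)–(A4) this length is finite at almost every parameter in every network.

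## References

Ait Mansour, M., Scrimali, L.: Hölder continuity of solutions to elastic traffic network models. J. Glob. Optim. **40**, 175–184 (2008)

Anh, L.Q., Khanh, P.Q.: Sensitivity analysis for multivalued quasiequilibrium problems in metric spaces: Hölder continuity of solutions. J. Glob. Optim. **42**, 515–531 (2008)

Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)

De Luca, M.: Generalized quasivariational inequalities and traffic equilibrium problems. In: Giannessi, F., Maugeri, A. (eds.) Variational Inequalities and Network Equilibrium Problems, pp. 45–54. Plenum Press, New York (1995)

Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)

Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)

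Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

Nesterov, Yu., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)

Nguyen, L.V., Qin, X.: Some results on strongly pseudomonotone quasi-variational inequalities. Set-Valued Var. Anal. **28**, 239–257 (2020)

Peano, G.: Sur une courbe, qui remplit toute une aire plane. Math. Ann. **36**, 157–160 (1890)

Smith, M.J.: The existence, uniqueness and stability of traffic equilibria. Transport. Res. B **13**, 295–304 (1979)

Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Am. Math. Soc. **36**, 63–89 (1934)

Yen, N.D.: Hölder continuity of solutions to a parametric variational inequality. Appl. Math. Optim. **31**, 245–255 (1995a)

Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math. Oper. Res. **20**, 695–708 (1995b)
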